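# A Short Proof of the log log Bounds for Average Case Zero Finding under r-Folded Wiener Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Novak, Ritter, and Woźniakowski showed that the average case complexity of zero finding is of order $\log\log(1/\varepsilon)$. Their setting is the class of functions in $C^r([0,1])$, $r\ge2$, with prescribed boundary data and a sign change, equipped with a conditional $r$-folded Wiener measure. We give a short, self-contained proof of their upper and lower bounds, for the root error and the residual error.

The upper bound is obtained, with the same leading constant, for a hybrid method that tries three secant steps and bisects if they fail. The lower bound is obtained with the constant $1/\log(r+1/2)$, whereas the original proof gives every smaller constant. Both bounds follow from one elementary estimate for Gaussian perturbations by a bump function.

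Mathematics Subject Classification: 65H05, 65Y20, 60G15

Key words: zero finding, secant method, bisection, average case complexity, adaptive stopping

## 1. Introduction

A zero of a continuous function with a sign change can be located to accuracy $\varepsilon$ by about $\log_2(1/\varepsilon)$ bisection steps. In the worst case, smoothness alone does not improve this, see the survey of Sikorski (1985). Near a simple zero the secant method is much faster. The hybrid methods of Dekker (1969), Bus and Dekker (1975), and Alefeld, Potra, and Shi (1993) combine fast local convergence with a guaranteed enclosure. Oliveira and Takahashi (2021) do so while retaining the worst case optimality of bisection.

Novak, Ritter, and Woźniakowski (1995), cited below as NRW, quantified the gain in the average case setting. For a conditional $r$-folded Wiener measure with $r\ge2$, they proved that a hybrid secant-bisection method uses $O(\log\log(1/\varepsilon))$ evaluations on the average, and that no method achieves a smaller order. The number of evaluations has to depend on the function, since with a fixed number the order is $\log(1/\varepsilon)$, see Ritter (1994). We reprove the two main theorems of NRW. Ritter's result is neither used nor reproved.

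The proof is shorter for three reasons.

(a) Near a zero at which $f'f''\ne0$, the signs of the secant errors have period three. We therefore accept or reject three secant steps at a time. Once the enclosing interval is small, every triple is accepted, and no case analysis is needed.

(b) How small the interval has to be is controlled by one integral of a negative power of $|ff'f''|$. Its expectation is finite by Tonelli's theorem. We need neither the covariance kernel nor joint densities.

(c) For the lower bound we prove a recursion for the smallest residual along each path. It holds for all steps simultaneously, so it can be evaluated at the random stopping time. This removes the Hermite interpolation estimate, the conditional measures, the truncation of the function class, and the separate reduction for the root error.

Several ingredients are known. The sign pattern of the secant method is classical and is used by NRW. They also found the mechanism behind the lower bound: a much smaller residual requires a knot at some distance $d$ from the earlier ones, and there the function value is uncertain at the scale $d^{r+1/2}$. The integral in (b) adapts a device from the quantitative Bulinskaya lemma of Nazarov and Sodin (2016, Lemma 7). Splitting off one direction of the Cameron–Martin space, as in Lemma 3.1, is a standard Gaussian technique. Bump perturbations and a normalized recursion like that of Lemma 4.2 also occur in the worst case lower bounds of Wang, Chen, and Xia (2026) for monotone concave functions.

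Apart from basic calculus and probability, we use the error formula for the secant method and the integrability of a Hölder constant of Brownian motion. Both are stated where they are needed.

## 2. Setting and main results

Fix $r\ge2$ and real numbers $a_0,\dots,a_r,b_0,\dots,b_r$ with $a_0<0<b_0$. Let

$$F=\{f\in C^r([0,1]):\ f^{(i)}(0)=a_i,\ f^{(i)}(1)=b_i\ \text{ for } i=0,\dots,r\}.$$

Let $W$ be a standard Brownian motion on $[0,1]$, and let $g$ be its $r$-fold integral from $0$. There is a unique polynomial $p(g)$ of degree at most $2r+1$ such that

$$T(W):=g-p(g)\in F.$$

The distribution $P$ of $T(W)$ is the *conditional $r$-folded Wiener measure*. We write $E$ for expectation.

A *zero finding method* chooses knots $x_1,x_2,\ldots\in[0,1]$ and observes $f(x_i),\dots,f^{(r)}(x_i)$, or a part of these values. The first knot is fixed. Each later knot, each decision whether to stop, and the output $S(f)\in[0,1]$ are Borel functions of the data observed so far. The number of knots used for $f$ is $\nu(f)$. The error is measured in the root sense or in the residual sense,

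$$\Delta^{\rm ro}(S,f)=\operatorname{dist}\big(S(f),f^{-1}(0)\big),\qquad \Delta^{\rm re}(S,f)=|f(S(f))|,$$

and $\Delta$ stands for either one. Throughout,

$$\varphi=(1+\sqrt5)/2,\qquad \rho=r+1/2,\qquad \theta=7/8,\qquad a=\min\{-a_0,b_0\}.$$

The letter $c$ denotes positive constants that depend only on $r$ and the boundary values. Its value may change at each occurrence.

The method in the first theorem observes function values only, and each of its knots comes from a secant step or a bisection step.

**Theorem A** *Let $r\ge2$. There is a constant $\alpha$, determined by $r$ and the boundary values, such that for each $\varepsilon\in\,]0,1/2[$ and each error criterion the hybrid secant-bisection method $S$ of Section 3 satisfies*

$$\sup_{f\in F}\Delta(S,f)\le\varepsilon\qquad\text{and}\qquad E\,\nu\le\frac{\log\log(1/\varepsilon)}{\log\varphi}+\alpha .$$

**Theorem B** *Let $r\ge2$. There is a constant $\gamma$, determined by $r$ and the boundary values, such that for each $\varepsilon\in\,]0,1/2[$ and each $\beta\ge r+1/2$, every zero finding method $S$ with $E\,\Delta(S,f)\le\varepsilon$ satisfies*

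$$E\,\nu\ge\frac{\log\log(1/\varepsilon)}{\log\beta}+\gamma .$$

These are Theorems A and B of NRW, except that NRW require $\beta>r+1/2$ and allow $\gamma$ to depend on $\beta$. Our method needs a bounded number of arithmetic operations and comparisons per knot. Hence the average case complexity in the real number model is of order $\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

Our method differs from that of NRW. Remark 3.2, which is not needed for the two theorems, shows that the same lemmas give the upper bound for their method as well.

## 3. A hybrid method and proof of the upper bound

A *bracket* is a closed interval at whose endpoints $f$ has strictly opposite signs. For $f(x)\ne f(y)$ let

$$\mathrm{SEC}(x,y)=x-f(x)\,\frac{x-y}{f(x)-f(y)} .$$

The method maintains an ordered pair $(x,y)$, the endpoints of a bracket.

```
(x, y) := (0, 1);
repeat
    p := SEC(x, y);  q := SEC(y, p);  s := SEC(p, q);
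    if p, q, s are defined and lie between x and y,
       and f(q)·f(s) < 0, and |q − s| ≤ |x − y|/2
    then (x, y) := (q, s)
    else replace x or y by (x + y)/2, keeping f(x)·f(y) < 0
until DONE
```

If one of $p,q,s$ is undefined or does not lie between $x$ and $y$, then $f$ is not evaluated there and the method goes directly to the bisection step. If $f$ vanishes at a knot, that knot is returned at once.

For the root error, DONE means $|x-y|\le2\varepsilon$, and the output is $(x+y)/2$. For the residual error, DONE means $|f(y)|\le\varepsilon$, and the output is $y$.

We call one pass through the loop a *round*. Each round uses at most four knots and at least halves the bracket. So for every $f\in F$ the method terminates with error at most $\varepsilon$. For the root error we also have $\nu(f)\le4\log_2(1/\varepsilon)$ on all of $F$. It remains to bound $E\,\nu$.

We begin with the Gaussian estimate on which both theorems rest. Fix $\omega\in C^\infty(\mathbb R)$ with $\omega=1$ on $[-1/2,1/2]$ and $\omega=0$ outside $[-1,1]$. For $d>0$ with $[z-d,z+d]\subset[0,1]$ and for $k\in\{0,1,2\}$, define

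$$h_{k,z,d}(t)=\frac{(t-z)^k}{k!}\;\omega\Big(\frac{t-z}{d}\Big).$$

We use the convention $0\cdot\infty=0$.

**Lemma 3.1** *Let $h=h_{k,z,d}$. Let $A:F\to[0,\infty]$ and $V:F\to\mathbb R$ be measurable. Suppose that for all $f\in F$ and $s\in\mathbb R$,*

$$A(f+sh)=A(f),\qquad\text{and}\qquad V(f+sh)=V(f)+s\quad\text{whenever }A(f)>0 .$$

*Then*

$$E\Big[A\cdot\big(d^\rho/|V|\big)^\theta\Big]\le c\,E A .$$

Proof: Put $\sigma=1/\|h^{(r+1)}\|_{L_2}$. By scaling, $\sigma$ is a constant multiple of $d^{\rho-k}$, so $\sigma\ge c\,d^\rho$. The variable

$$\xi=\sigma^2\int_0^1h^{(r+1)}\,dW$$

is centered normal with variance $\sigma^2$, and $E[W(t)\,\xi]=\sigma^2h^{(r)}(t)$. Thus the process $W-\xi h^{(r)}$ is uncorrelated with $\xi$. The two are jointly Gaussian, so they are independent.

All derivatives of $h$ vanish at $0$ and $1$, so adding a multiple of $h$ to $g$ does not change $p(g)$. Therefore $f=T(W)$ can be written as

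$$f=f_0+\xi h,\qquad\text{where } f_0=T(W-\xi h^{(r)})\text{ is independent of }\xi .$$

The density of $\xi/\sigma$ is at most $1$. For every $v\in\mathbb R$ this gives

$$E\,|v+\xi|^{-\theta}\le\sigma^{-\theta}\Big(1+\int_{-1}^1|u|^{-\theta}\,du\Big)\le c\,d^{-\rho\theta}.$$

We have $A(f)=A(f_0)$, and $V(f)=V(f_0)+\xi$ where $A(f_0)>0$. The claim follows by integrating first with respect to $\xi$. $\square$

Next we attach a condition number to $f$. With $d(t)=\min\{t,1-t\}$, let

$$M=1+\|f'\|_\infty+\|f''\|_\infty+\sup_{s\ne t}\frac{|f''(s)-f''(t)|}{|s-t|^{1/3}},$$

$$I=\int_0^1\left(\frac{d(t)^{3\rho}}{|f(t)f'(t)f''(t)|}\right)^{\theta}dt,\qquad \Lambda=1+M+I\ \ge 2.$$

A bracket $J$ of length $l$ is called *regular* if $f''$ has no zero in $J$ and

$$l\cdot\max_J|f''|\le\min_J|f'| .$$

**Lemma 3.2** *We have $E\Lambda<\infty$. If $\Lambda(f)<\infty$, then every bracket of length less than $\Lambda^{-c}$ is regular.*

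Proof: The variable $H=\sup_{s\ne t}|W(s)-W(t)|/|s-t|^{1/3}$ has finite expectation by Kolmogorov's criterion, see Revuz and Yor (1999, Chapter I, Theorem 2.1). The coefficients of $p(g)$ are bounded by $c(1+\|W\|_\infty)\le c(1+H)$. Since $r\ge2$, it follows that $M\le c(1+H)$, and so $EM<\infty$.

Fix $0<t<1$. Adding $s\,h_{k,t,d(t)}$ to $f$ adds $s$ to $f^{(k)}(t)$ and leaves the other two of $f(t),f'(t),f''(t)$ unchanged. Apply Lemma 3.1 successively for $k=0,1,2$, with

$$V=f^{(k)}(t),\qquad A=\prod_{k<j\le2}\big(d(t)^\rho/|f^{(j)}(t)|\big)^\theta .$$

This shows that the integrand of $I$ has expectation at most $c$. Hence $EI\le c$, and $E\Lambda<\infty$.

Now let $J$ be a bracket of length $l$ that is not regular. We must show $l\ge\Lambda^{-c}$, so we may assume $l\le a/(2M)$. The bracket contains a zero of $f$, and every zero has distance at least $a/M$ from $0$ and $1$. Thus

$$|f(t)|\le Ml\quad\text{and}\quad d(t)\ge a/(2M),\qquad t\in J .$$

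As $J$ is not regular, it contains a point where $f''=0$ or $|f'|<lM$. At that point $|f'f''|\le M^2l\le M^2l^{1/3}$. The product $f'f''$ is Hölder continuous with exponent $1/3$ and constant $M^2$, so $|f'f''|\le2M^2l^{1/3}$ on all of $J$.

Restricting the integral $I$ to $J$ and using $4\theta/3=7/6$, we find

$$\Lambda\ge I\ge l\,\Big(\frac a{2M}\Big)^{3\rho\theta}\big(2M^3l^{4/3}\big)^{-\theta}\ge\Lambda^{-c}\,l^{-1/6}.$$

Hence $l\ge\Lambda^{-c}$ with a larger $c$. $\square$

Let $J$ be a regular bracket of length $l$. Then $f$ is strictly monotone on $J$ and has exactly one zero $x^*$ there. For distinct $x,y\in J$, the error formula for the secant method reads

$$\mathrm{SEC}(x,y)-x^*=\frac{f''(\zeta_1)}{2f'(\zeta_2)}\,(x-x^*)(y-x^*)\qquad\text{with }\zeta_1,\zeta_2\in J .$$

Let $\tau$ be the sign of $f'f''$ on $J$, and put $u(x)=\tau\,(x-x^*)/(2l)$. Then $|u|\le1/2$ on $J$, and regularity turns the formula into

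$$u(\mathrm{SEC}(x,y))=\kappa\,u(x)\,u(y)\qquad\text{with }0<\kappa\le1. \tag{3.1}$$

**Lemma 3.3** *Let $J$ be regular. Let $y_0,y_1\in J$ lie strictly on opposite sides of $x^*$, with $|u(y_0)|,|u(y_1)|\le\eta\le1/2$. Then the sequence $y_{j+1}=\mathrm{SEC}(y_{j-1},y_j)$ is well defined, avoids $x^*$, and has the following properties.*

i) *For $j\ge2$, the point $y_j$ is at most half as far from $x^*$ as each earlier term.*

ii) *The points $y_j$ and $y_{j+3}$ lie on the same side of $x^*$.*

iii) $|u(y_j)|\le\eta^{\varphi^{j-1}}$ *for all $j\ge0$.*

Proof: Write $u_j=u(y_j)$. By (3.1) and induction,

$$0<|u_{j+1}|\le\tfrac12\min\{|u_{j-1}|,|u_j|\}.$$

In particular, $y_{j+1}$ differs from $y_j$ and lies between $y_0$ and $y_1$, so the next step is defined. This proves i).

By (3.1), $u_{j+3}$ has the sign of $u_{j+2}u_{j+1}$, which is the sign of $u_ju_{j+1}^2$. This proves ii).

Finally, iii) holds for $j=0,1$. It follows for all $j$ from $|u_{j+1}|\le|u_{j-1}||u_j|$ and $\varphi^{j-2}+\varphi^{j-1}=\varphi^j$. $\square$

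The next theorem bounds the number of knots for each function. Since $E\log\Lambda\le E\Lambda<\infty$, it implies Theorem A.

**Theorem 3.1** *Let $\varepsilon\in\,]0,1/2[$ and $\Lambda(f)<\infty$. For both error criteria, the hybrid method satisfies*

$$\nu(f)\le\frac{\log\log(1/\varepsilon)}{\log\varphi}+c\log\Lambda(f).$$

Proof: Disregard the test DONE. We may assume that no knot is a zero of $f$ before a regular bracket is reached. By Lemma 3.2, after $n\le c\log\Lambda$ rounds the method holds the endpoints $(y_0,y_1)$ of a regular bracket. Consider the sequence of Lemma 3.3 with $\eta=1/2$.

A round that starts from the bracket $(y_{3k},y_{3k+1})$ computes $y_{3k+2},y_{3k+3},y_{3k+4}$. By i), these points lie in that bracket. By ii), $f$ has opposite signs at the last two. By i) again,

$$|y_{3k+3}-y_{3k+4}|\le\tfrac12|y_{3k}-x^*|+\tfrac12|y_{3k+1}-x^*|=\tfrac12|y_{3k}-y_{3k+1}|.$$

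So the triple is accepted, and no bisection step is ever made again. After $k$ further rounds the bracket is $(y_{3k},y_{3k+1})$, and by iii) its length is at most $4\cdot2^{-\varphi^{3k-1}}$.

Both versions of DONE hold once the length is at most $\varepsilon/M$. This happens for some $k$ with

$$3k\le4+\log_\varphi\log_2(4M/\varepsilon).$$

Since $\log_2(1/\varepsilon)\ge1$, we have $\log_2(4M/\varepsilon)\le\log_2(1/\varepsilon)\cdot\log_2(8M)$. The theorem now follows from $\nu(f)\le4n+3k$. $\square$

**Remark 3.1** Let $0<\delta\le1/2$. By Markov's inequality, $\log\Lambda\le c\log(1/\delta)$ with probability at least $1-\delta$. On this event the additive term in Theorem 3.1 is at most $c\log(1/\delta)$, as in the high probability bound of NRW.

**Remark 3.2** The bound of Theorem 3.1 also holds for the method of NRW. That method updates its bracket and applies its stopping test after every knot. It works in phases. A phase consists of two regula falsi steps, then secant steps based on the last two knots, and a final bisection. The bisection is made when the next secant point is undefined or not interior to the bracket. It is also made when a secant step fails the *length test*, which requires the bracket to be at most half as long as three steps earlier.

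Any four consecutive steps at least halve the bracket. So a regular bracket $J$ is reached after $n\le c\log\Lambda$ steps. As before, we disregard the stopping test and assume that no knot is a zero.

*A phase that starts inside $J$ never ends.* Call its first knot $y_2$, and name the initial endpoints $y_0,y_1$ so that $y_0$ is on the side of $y_2$. The knots of the phase are then the points $y_2,y_3,\dots$ of Lemma 3.3. By i), each is interior to the current bracket. By i) and ii), any three consecutive steps replace both endpoints by points at most half as far from $x^*$. So no test fails.

*The phase in progress after step $n$ causes only a bounded delay.* Let $z_0,z_1,\dots$ be its knots from step $n+1$ on, without the final bisection. For $j\ge2$ they come from secant steps, so (3.1) gives $|u(z_j)|\le2^{-\varphi^{j-1}}$ for all $j$.

Suppose the length test is passed at $z_j$ with $j\ge3$. Let $z_{j-3}$ and $w$ be the endpoints three steps earlier. If $w$ is still an endpoint, the test gives $|u(w)|\le(|u(w)|+|u(z_{j-3})|)/2$, that is, $|u(w)|\le|u(z_{j-3})|$. Every other current endpoint is among $z_{j-3},\dots,z_j$. Thus $|u|\le2^{-\varphi^{j-4}}$ at both endpoints.

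If step $n+m$ belongs to this phase and $m\ge6$, the test was passed at $z_{m-3}$. So after that step $|u|\le2^{-\varphi^{m-7}}$ at both endpoints, which is also trivially true for $m<6$. If the phase ends, apply iii) to the next one, whose endpoints are always among the last three $y_j$. It follows that for every $m$ the bracket after step $n+m$ has length at most $4\cdot2^{-\varphi^{m-9}}$. The last paragraph of the proof of Theorem 3.1 now applies, with $m$ in place of $3k$.

## 4. Proof of the lower bound

We first disregard stopping. Let $x_1,x_2,\dots$ be any infinite sequence of knots in which $x_i$ is a Borel function of the values of $f,\dots,f^{(r)}$ at $x_1,\dots,x_{i-1}$. The constants in this section do not depend on the sequence. Put

$$X_i=\{0,1,x_1,\dots,x_i\},\qquad d_i=\operatorname{dist}(x_i,X_{i-1}),\qquad R_i=d_i^{\,\rho}/|f(x_i)|,$$

where $R_i=0$ if $d_i=0$.

**Lemma 4.1** *For every $i\ge1$ we have $E\,R_i^\theta\le c$.*

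Proof: If $d_i>0$, let $d$ be the integer power of $2$ with $d_i/4<d\le d_i/2$. Let $z$ be the integer multiple of $d$ nearest to $x_i$, taking the larger one in case of a tie. Then $|x_i-z|\le d/2$, and $[z-d,z+d]$ is contained in $[0,1]$ and disjoint from $X_{i-1}$. There are countably many possible pairs $(z,d)$.

Fix such a pair. Let $A_{z,d}$ be the indicator of the event that it occurs, and let $h=h_{0,z,d}$. If $A_{z,d}(f)=1$, then $h$ vanishes near $x_1,\dots,x_{i-1}$, and $h(x_i)=1$. By induction over the steps, $f+sh$ produces the same first $i-1$ observations as $f$, and therefore the same knots $x_1,\dots,x_i$.

Hence $A_{z,d}$ is invariant under adding multiples of $h$. Moreover, $V(f)=f(x_i)$ satisfies $V(f+sh)=V(f)+s$ where $A_{z,d}=1$. Since $d_i<4d$, Lemma 3.1 gives

$$E\big[A_{z,d}\,R_i^\theta\big]\le c\,EA_{z,d}.$$

Summing over all pairs completes the proof. $\square$

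With $M$ as in Section 3, consider the smallest normalized residual

$$m_n=\min_{x\in X_n}|f(x)|/M .$$

The function $|f|/M$ has Lipschitz constant at most $1$ and has a zero, so it is bounded by $1$.

**Lemma 4.2** *There is a random variable $Y\ge0$ with $EY\le c$ such that, with probability one,*

$$\log(1/m_n)\le\rho^nY\qquad\text{for all }n\ge0 .$$

Proof: With probability one, $M$ and all $R_i$ are finite. Put $q_i=|f(x_i)|/M\le1$, so that $d_i^{\,\rho}=MR_i\,q_i$. Comparing $x_i$ with the nearest point of $X_{i-1}$ gives $m_{i-1}\le q_i+d_i$. Therefore

$$m_{i-1}^{\,\rho}\le2^\rho\,(q_i^{\,\rho}+d_i^{\,\rho})\le B_i\,q_i,\qquad\text{where } B_i=2^\rho(1+MR_i)\ge1 .$$

Also $m_{i-1}^{\,\rho}\le B_i\,m_{i-1}$. Since $m_i=\min\{m_{i-1},q_i\}$, we obtain $m_{i-1}^{\,\rho}\le B_i\,m_i$, that is,

$$\rho^{-i}\log(1/m_i)\le\rho^{-(i-1)}\log(1/m_{i-1})+\rho^{-i}\log B_i .$$

As $m_0=a/M$, summation proves the asserted inequality with

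$$Y=\log(M/a)+\sum_{i=1}^\infty\rho^{-i}\log B_i .$$

Finally, $\log B_i\le\rho\log2+\log M+R_i^\theta/\theta$. Lemmas 3.2 and 4.1 bound the expectation of the right side by $c$, and hence $EY\le c$. $\square$

Proof of Theorem B: We may assume $E\,\nu<\infty$. Extend the knots of the method to an infinite sequence by setting $x_i=S(f)$ for $i>\nu(f)$. Whether the method has stopped is determined by the data already observed, so Lemma 4.2 applies to this sequence.

For both error criteria,

$$\Delta=\Delta(S,f)\ge|f(S(f))|/M\ge m_{\nu+1}.$$

Therefore, with probability one,

$$\log(1/\varepsilon)=\log(1/\Delta)+\log(\Delta/\varepsilon)\le\rho^{\nu+1}Y+\Delta/\varepsilon\le\rho^{\nu+1}\,(Y+\Delta/\varepsilon).$$

Take logarithms, use $\log t\le t$, and then take expectations. Since $E\Delta\le\varepsilon$, this yields

$$\log\log(1/\varepsilon)\le(E\,\nu+1)\log\rho+EY+1 .$$

This is the assertion for $\beta=\rho$. Because $\log\log(1/\varepsilon)>-1$, it holds for all $\beta\ge\rho$ after decreasing $\gamma$ by $1/\log\rho$. $\square$
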